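\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{A short proof of the optimal stacking theorem\\ for noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent observations of a fixed matrix in complex Gaussian noise can be arranged as the blocks of one larger matrix, from which spectral moments are estimated without bias.
A theorem of Ryan says that the most square arrangement has the least variance and that every arrangement improves on averaging the individual estimates. It also gives the asymptotic variances.
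We give a short, self-contained proof.
A product rule and one counting bound show that, for $L_1\times L_2$ blocks, the variance times the number of observations is a polynomial in $1/L_1$ and $1/L_2$ with nonnegative coefficients.
The limits for rectangular, vertical and horizontal stacking and for averaging are its values at the four corners of the unit square, and the optimality of the square shape follows by transposition.
We also find the degenerate cases in which the strict inequalities of the theorem become equalities.
\end{abstract}

\section{Introduction}
In signal processing, the spectrum of a matrix must often be recovered from noisy copies of it.
For Gaussian noise, the moment formulas of Ryan, Masucci, Yang and Debbah~\cite{finitedim} give unbiased estimators of the spectral moments in every finite dimension.
Several copies can be stacked into a block matrix before such an estimator is applied, which raises two questions:

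{\em 1) Which shape of the block matrix gives the least variance?\\
2) How does stacking compare with estimating from each copy and averaging the results?}

Ryan answered both in~\cite[Theorem~1]{ryan}.
(A journal version is~\cite{ryanjournal}; our references and comparisons are to~\cite{ryan}.)
His proof, the only one we know of, starts from the formula of~\cite{finitedim} for expected products of traces.
It inverts this formula by a cancellation among nested partial permutations, and obtains the variance by a second cancellation.
The terms of the variance are then grouped under cyclic shifts, and their orders are found by a case analysis of the trees and cycles in an associated graph, with subcases for parity and for the type of stacking.

The purpose of this paper is to replace these steps with three observations.
\begin{enumerate}
  \item The estimator is the inverse heat operator applied to a trace. It is therefore unbiased, and the product rule gives its variance.
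  \item A term of the variance with $k$ paired entries from each trace has at most $k/2$ free row indices and at most $k/2$ free column indices. This bound replaces the graph analysis, and treats all stackings and averaging at once.
  \item The estimator is unchanged by transposition. This replaces the grouping under cyclic shifts.
\end{enumerate}
No result from~\cite{finitedim} or~\cite{ryan} is assumed.

The tools in the first observation are classical.
Unbiased estimation by inverting the heat equation goes back to Kolmogorov~\cite{kolmogorov} (see~\cite{zhouli}), and our variance calculation is the usual one for Wick products~\cite[Ch.~3]{janson}.
Wick products of traces appear in second order freeness~\cite{mingospeicher}, and are studied for finite Hermitian matrices in~\cite{anshelevich}.
For real noise, Th\'epaut and Verzelen~\cite{thepaut} construct the corresponding estimator from Hermite polynomials and bound its variance from above for a single observation.
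Three ingredients are shared with~\cite{ryan}: the variance formula itself, which we reprove; the bound in the second observation, which appears there for the terms in which all entries are paired; and the final use of the fact that $c^t+c^{-t}$ is least at $c=1$.

Section~\ref{sec:background} sets up the model, and Section~\ref{sec:main} states the theorem.
The estimator is defined in Section~\ref{sec:estimator}, and Section~\ref{sec:example} works out the second moment.
The two appendices contain the proofs.

\section{Random matrix background essentials}\label{sec:background}
Matrices are written in boldface, with transpose $(\cdot)^T$, conjugate transpose $(\cdot)^H$ and non-normalized trace $\Tr$.
A bar denotes complex conjugation.
A standard complex Gaussian matrix $\bX$ is one for which the real and imaginary parts of all entries are independent $N(0,\frac12)$ variables.
For a matrix $\bZ$ of any size and $m\geq1$, put
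\[
  T_m(\bZ)=\Tr\left((\bZ\bZ^H)^m\right).
\]
This is the sum of the $2m$-th powers of the singular values. Hence $T_m(\bZ^T)=T_m(\bZ)\geq0$, and $T_m(\bZ)=0$ only for $\bZ=0$.

\subsection{The additive model}
We are given $L$ independent observations of
\[
  \bY=\bD+\bX,
\]
where $\bD$ is a fixed $n\times N$ matrix. The quantities to be estimated are the moments
\[
  D_p=\frac{T_p(\bD)}{nN^p}
\]
of $\frac1N\bD\bD^H$.
The {\em weight} of $D_{m_1}\cdots D_{m_r}$, or of $T_{m_1}\cdots T_{m_r}$, is $m_1+\cdots+m_r$. This is its degree in the eigenvalues of $\bD\bD^H$.
The {\em weighted degree} of a polynomial in the moments is the largest weight of its terms.

\subsection{Stacking}
For $L=L_1L_2$, let $\bY_{L_1,L_2}$ be the compound matrix with the observations as its $L_1\times L_2$ blocks.
Its size is $a\times b$, where $a=nL_1$ and $b=NL_2$.
It is the sum of a standard complex Gaussian matrix and $\bD_{L_1,L_2}=\mathbf{J}\otimes\bD$, with $\mathbf{J}$ the $L_1\times L_2$ matrix of ones.
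The only nonzero singular value of $\mathbf{J}$ is $\sqrt L$, so
\begin{equation}\label{scaling}
  T_m(\bD_{L_1,L_2})=L^mT_m(\bD)=n(NL)^mD_m.
\end{equation}

\begin{definition}
A stacking is horizontal ($H$) if $L_1=1$, and vertical ($V$) if $L_2=1$.
A sequence of stackings with $L\to\infty$ is rectangular ($R$) if $L_1/L_2$ has a limit in $(0,\infty)$.
Of two compound matrices, the one with the smaller value of $|\log(a/b)|$ is called more square.
\end{definition}

Each stacking gives an estimator $\widehat{D_{p,L_1,L_2}}$, and $\widehat{D_p}=\widehat{D_{p,1,1}}$ is the estimator for one observation.
We write $v_p(L_1,L_2)$ for the variance of $\widehat{D_{p,L_1,L_2}}$, or $v_{p,H,L}$, $v_{p,V,L}$, $v_{p,R,L}$ according to the type of stacking.
Averaging ($A$) means taking the mean of the $L$ values of $\widehat{D_p}$. By independence, its variance is $v_{p,A,L}=v_p(1,1)/L$.

\section{Statement of the main result}\label{sec:main}
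\begin{theorem}\label{main}
Fix $n,N,p\geq1$ and $\bD$.
All the stacked and averaged estimators are unbiased for $D_p$, and their variances are $O(L^{-1})$. Moreover:
\begin{enumerate}
\item For $p=1$ and every $L$, all stackings and averaging satisfy
\[
  Lv_{1,\cdot,L}=\frac{2}{nN}D_1+\frac1{nN}.
\]
\item For $p\geq2$, as $L\to\infty$,
\begin{align*}
  Lv_{p,R,L}&\to\frac{2p^2}{nN}D_{2p-1},\\
  Lv_{p,V,L}&\to\frac{2p^2}{nN}D_{2p-1}+\frac{p^2}{N^2}D_{2p-2},\\
  Lv_{p,H,L}&\to\frac{2p^2}{nN}D_{2p-1}+\frac{p^2}{nN}D_{2p-2},\\
  Lv_{p,A,L}&\to\frac{2p^2}{nN}D_{2p-1}+\Big(\frac{p^2}{N^2}+\frac{p^2}{nN}\Big)D_{2p-2}\\
            &\qquad+Q(D_{2p-3},\ldots,D_1),
\end{align*}
where the polynomial $Q$ has positive coefficients and weighted degree $2p-2$.
Thus the limit for $R$ does not depend on the aspect ratio, and the limits for $V$ and $H$ lie between those for $R$ and $A$.
\item For a fixed ratio $L_1/L_2$, the variance is strictly decreasing in $L$.
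\item Let $p\geq3$, or let $p=2$ and $\bD\neq0$. For a given $L$, one stacking has strictly smaller variance than another if and only if its compound matrix is more square.
\item If $p\geq2$ and $L\geq2$, then $v_p(L_1,L_2)<v_{p,A,L}$ for every stacking.
\end{enumerate}
In the cases excluded from 4) and 5), the variances being compared are equal.
\end{theorem}

This is~\cite[Theorem~1]{ryan}, with two necessary corrections of wording.
First, the strict inequalities are stated there without exceptions, whereas by the last sentence of Theorem~\ref{main} they hold exactly in the cases listed.
Second, the degree of $Q$ must be understood as the weighted degree.
We will see that its terms of weight $2p-2$ are products of two moments, so for $p\geq3$ its ordinary degree in the variables $D_m$ is less than $2p-2$.

The proof, given in Appendix~\ref{app:main}, rests on the identity
\begin{equation}\label{identity}
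  Lv_p(L_1,L_2)=P(1/L_1,1/L_2),
\end{equation}
where $P$ is a polynomial with nonnegative coefficients which does not depend on $L_1$ or $L_2$.
The four limits in 2) are $P(0,0)$, $P(0,1)$, $P(1,0)$ and $P(1,1)$.

\section{Formulation of the estimator}\label{sec:estimator}
For an $a\times b$ matrix $\bZ=(z_{rs})$ we have
\begin{equation}\label{expand}
  T_p(\bZ)=\sum_{r_1,\ldots,r_p=1}^a\ \sum_{s_1,\ldots,s_p=1}^b\ \prod_{t=1}^p z_{r_ts_t}\bar z_{r_{t+1}s_t},
\end{equation}
with $t$ read modulo $p$.
Each row index $r_t$ and each column index $s_t$ is carried by exactly two factors, one plain and one conjugated.

\begin{definition}
Consider one trace, or a product of two traces, expanded as in (\ref{expand}).
A {\em pairing} $\pi$ is a set of disjoint pairs of factors, each consisting of a plain and a conjugated factor. Some or all factors may be left unpaired.
The number of pairs is $|\pi|$.
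To {\em contract} $\pi$ is to replace each of its pairs $z_{rs}\bar z_{r's'}$ by $\delta_{rr'}\delta_{s's}$, a row delta times a column delta.
\end{definition}

If we write $\bar z_{r's'}=(\bZ^H)_{s'r'}$, then every index occurs once as a left subscript and once as a right subscript, both before and after contraction.
The deltas and the remaining entries therefore link up into closed {\em loops}, and the contracted sum is a product of traces, one for each loop.
Entries of $\bZ$ lead from row indices to column indices and entries of $\bZ^H$ lead back, so they alternate along a loop.
A loop with $2m>0$ entries thus contributes $T_m(\bZ)$.
An {\em empty} loop, made of deltas only, contributes $a$ if its indices are row indices and $b$ if they are column indices.
The contracted sum is consequently
\[
  a^{i(\pi)}b^{j(\pi)}T_\pi(\bZ),
\]
where $i(\pi)$ and $j(\pi)$ count the empty row and column loops, and $T_\pi$ is the product of the $T_m$ over the other loops ($T_\pi=1$ if there are none).
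The loops depend only on $\pi$, and not on $a$, $b$ or $\bZ$.

Let $\mathrm{SP}_p$ be the set of pairings of the single trace (\ref{expand}), and define
\begin{align}
  U_p(\bZ)&=\sum_{\pi\in\mathrm{SP}_p}(-1)^{|\pi|}a^{i(\pi)}b^{j(\pi)}T_\pi(\bZ),\label{Udef}\\
  \widehat{D_{p,L_1,L_2}}&=\frac{U_p(\bY_{L_1,L_2})}{n(NL)^p}.\label{estimator}
\end{align}
This agrees term by term with the estimator of $D_p$ in~\cite[(9), (11)]{ryan}.
There a pairing is called a partial permutation, the numbers $|\pi|$, $i(\pi)$, $j(\pi)$ are written $|\rho_1|$, $l-ld$, $k-kd$, and the nonempty loops are the blocks of $\sigma$.
The normalizations match because $n(NL)^p=L_1^{p-1}ab^p$, and because $T_\pi(\bY_{L_1,L_2})$ is $a^{|\sigma|}b^{p-|\pi|}$ times the product of normalized moments denoted there by $Y_{l_1,\ldots,l_r}$.

Treating $z_{rs}$ and $\bar z_{rs}$ as independent variables, let
\[
  \Delta=\sum_{r,s}\frac{\partial^2}{\partial z_{rs}\,\partial\bar z_{rs}}.
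\]

\begin{lemma}\label{lem:mean}
We have $U_p=e^{-\Delta}T_p$, and $\E[U_p(\bM+\bX)]=T_p(\bM)$ for every fixed matrix $\bM$.
In particular, (\ref{estimator}) is unbiased for $D_p$.
\end{lemma}

Appendix~\ref{app:lemmas} proves this, and obtains the variance from the same representation.

\section{An example}\label{sec:example}
For $p=2$, the sum in Lemma~\ref{lem:var} below has $8$, $20$, $16$ and $4$ terms with one, two, three and four pairs.
Those with one, two and four pairs are evaluated in Appendix~\ref{app:main}.
Each term with three pairs comes from a unique term with four by undoing one pair, which replaces a factor $ab$ by $T_1$.
With $T_m=T_m(\bM)$, the result is
\begin{align*}
  \Var U_2(\bM+\bX)={}&8T_3+4(a+b)T_2+12T_1^2\\
                      &+8(ab+1)T_1+2ab(ab+1).
\end{align*}
The polynomial in (\ref{identity}) is therefore
\begin{align*}
  P(x,y)={}&\frac{8D_3}{nN}+\Big(\frac{4x}{nN}+\frac{4y}{N^2}\Big)D_2\\
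           &+\frac{xy}{N^2}\Big(12D_1^2+(8D_1+2)\Big(1+\frac{xy}{nN}\Big)\Big).
\end{align*}
Take $\bD=\operatorname{diag}(2,1,1,0.5)$, the matrix used in the simulations of~\cite{ryan}, and $L=16$.
To three decimals, $Lv_2$ equals $0.191$, $0.200$ and $0.231$ for the stackings $4\times4$, $2\times8$ and $1\times16$, and $0.725$ for averaging.

\section{Conclusion and further work}
The comparisons in the stacking theorem follow from the positivity of the coefficients of one polynomial, together with invariance under transposition.

The same calculation applies to an estimator which is not a stacking.
If $\bY_0$ is the sum of the observations divided by $\sqrt L$, then $\bY_0=\sqrt L\,\bD+\bX$.
By Lemmas~\ref{lem:mean} and~\ref{lem:var}, $U_p(\bY_0)/(n(NL)^p)$ is unbiased, and its variance is (\ref{vsum}) with $a=n$ and $b=N$.
Term by term, this is at most the variance of any stacking, as the Rao--Blackwell theorem would lead one to expect.

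We have not treated the model $\bD\bX_1+\bX_2$, for which~\cite{ryan} gives numerical evidence in favor of stacking.
It would be interesting to know whether an identity like (\ref{identity}) explains that evidence.

\appendices

\section{The proofs of Lemma~\ref{lem:mean} and Lemma~\ref{lem:var}}\label{app:lemmas}
All operators below act on polynomials, have constant coefficients and lower the degree.
They therefore commute, and their exponentials are finite sums.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mean}]
By the product rule, $\Delta$ acts on a product of entries by contracting one pair in all possible ways.
Hence $\Delta^k/k!$ sums the contractions of all pairings with $k$ pairs, and (\ref{Udef}) reads $U_p=e^{-\Delta}T_p$.

A standard complex Gaussian scalar $\xi$ satisfies $\E[\xi^m\bar\xi^{\,l}]=m!\,\delta_{ml}$.
For a polynomial $g$ in $z$ and $\bar z$, Taylor's formula thus gives $\E[g(z+\xi)]=\sum_m(\partial_z\partial_{\bar z})^mg(z)/m!$.
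Applying this to each entry, we get
\begin{equation}\label{heat}
  \E[g(\bM+\bX)]=(e^{\Delta}g)(\bM)
\end{equation}
for every polynomial $g$ in the entries and their conjugates.
For $g=U_p$ the right side is $T_p(\bM)$. Unbiasedness follows from (\ref{scaling}).
\end{IEEEproof}

\begin{lemma}\label{lem:var}
Let $C_p$ be the set of nonempty pairings of $T_p\cdot T_p$ in which every pair has one factor in each trace.
For every fixed $a\times b$ matrix $\bM$,
\begin{equation}\label{variance}
  \Var U_p(\bM+\bX)=\sum_{\pi\in C_p}a^{i(\pi)}b^{j(\pi)}T_\pi(\bM).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\bZ'$ be a second matrix variable, with operator $\Delta'$, and put
\[
  \Gamma=\sum_{r,s}\Big(\frac{\partial^2}{\partial z_{rs}\,\partial\bar z'_{rs}}
                       +\frac{\partial^2}{\partial\bar z_{rs}\,\partial z'_{rs}}\Big).
\]
By the product rule, setting $\bZ'=\bZ$ and then applying $\Delta$ is the same as applying $\Delta+\Delta'+\Gamma$ and then setting $\bZ'=\bZ$.
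So (\ref{heat}) and Lemma~\ref{lem:mean} give
\begin{align*}
  \E[U_p(\bM+\bX)^2]&=e^{\Gamma+\Delta+\Delta'}\big[U_p(\bZ)U_p(\bZ')\big]\\
                    &=e^{\Gamma}\big[T_p(\bZ)T_p(\bZ')\big],
\end{align*}
evaluated at $\bZ=\bZ'=\bM$.
As before, $\Gamma^k/k!$ sums the contractions of all pairings with $k$ pairs, now with each pair joining the two traces.
The term $k=0$ is $T_p(\bM)^2$, the square of the mean. Since $U_p$ is real, the other terms add up to the variance.
\end{IEEEproof}

\section{The proof of Theorem~\ref{main}}\label{app:main}
Unbiasedness was shown in Lemma~\ref{lem:mean}, and it passes to averages.
For $\pi\in C_p$ we abbreviate $k=|\pi|$, $i=i(\pi)$ and $j=j(\pi)$.

\subsection{The polynomial}
Contraction leaves $4p-2k$ entries, so $T_\pi$ has weight $2p-k$.
By (\ref{scaling}), (\ref{estimator}) and (\ref{variance}),
\begin{equation}\label{vsum}
  v_p(L_1,L_2)=\sum_{\pi\in C_p}\frac{T_\pi(\bD)}{n^2N^{2p}L^k}\,a^ib^j.
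\end{equation}
Substituting $a=nL_1$ and $b=NL_2$ gives (\ref{identity}), with
\begin{equation}\label{Pdef}
  P(x,y)=\sum_{\pi\in C_p}n^{i-2}N^{j-2p}\,T_\pi(\bD)\,x^{k-1-i}y^{k-1-j}.
\end{equation}
Each delta joins an index of the first trace to an index of the second, so an empty loop needs at least two deltas.
There are $k$ row deltas and $k$ column deltas, and hence
\[
  i\leq k/2,\qquad j\leq k/2.
\]
Both exponents in (\ref{Pdef}) are therefore at least $\lceil k/2\rceil-1$.
Thus $P$ is a polynomial with nonnegative coefficients, and {\em every term with $k\geq3$ is divisible by $xy$}.
The complete pairings, those with $k=2p$, have $T_\pi=1$, so their coefficients are positive for every $\bD$.

It follows that
\[
  Lv_p(L_1,L_2)=P(1/L_1,1/L_2)\leq P(1,1)=Lv_{p,A,L},
\]
so all the variances are $O(L^{-1})$.
For $p\geq2$ and $L\geq2$, the complete pairings make the inequality strict, which proves 5). For $L=1$ it is an equality.
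The variance itself is $xyP(x,y)$ at $(x,y)=(1/L_1,1/L_2)$. This function is strictly increasing in each of $x,y>0$, which proves 3).

\subsection{The four corners}
We only need to evaluate the terms with $k\leq2$.
Contracting the displayed factors $\bZ$ and $\bZ^H$ gives, directly from the definition,
\begin{align*}
  \Tr(\bZ\bA)\Tr(\bZ^H\bB)&\longmapsto\Tr(\bA\bB),\\
  \Tr(\bZ\bA\bZ^H\bB)&\longmapsto\Tr(\bA)\Tr(\bB).
\end{align*}
(These rules are standard; compare~\cite[Sec.~3]{dhk}.)
So the first pair merges the two traces into one loop, and the second pair splits that loop in two.

For $k=1$ there are $2p^2$ pairings, each with value $T_{2p-1}$.
If $p=1$, there is just one further pairing, with value $ab$.
Then $P$ is the constant $(2D_1+1)/(nN)$, which proves 1) and the equalities for $p=1$.

Let $p\geq2$ and $k=2$.
The two loops have total weight $2p-2>0$, so at most one is empty.
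An empty row loop uses both row deltas, and so has one row index from each trace.
It occurs exactly when the two factors carrying the first index are paired with the two carrying the second.
This can be done in one way for each of the $p^2$ choices of the two indices.
Thus $p^2$ pairings have the value $aT_{2p-2}$, and likewise $p^2$ have the value $bT_{2p-2}$.
The others have $i=j=0$ and a value $T_mT_{2p-2-m}$ with $1\leq m\leq2p-3$, so they contribute multiples of $xy$ to $P$.
Such pairings exist: take any which uses two plain factors of the first trace.

Inserting these values in (\ref{Pdef}), we obtain
\begin{align*}
  P(x,y)={}&\frac{2p^2}{nN}D_{2p-1}+\Big(\frac{p^2}{nN}\,x+\frac{p^2}{N^2}\,y\Big)D_{2p-2}\\
           &+xy\,S(x,y),
\end{align*}
where $S$ is a polynomial in $x$, $y$ and the moments, with positive coefficients.
Its terms with $k=2$ are products of two moments of total weight $2p-2$, and its other terms have weight $2p-k\leq2p-3$.
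Hence $Q=S(1,1)$ involves only $D_1,\ldots,D_{2p-3}$ and has weighted degree $2p-2$.
For $R$, $V$ and $H$, the point $(1/L_1,1/L_2)$ tends to $(0,0)$, $(0,1)$ and $(1,0)$ respectively, while $Lv_{p,A,L}=P(1,1)$.
This proves 2).

\subsection{The most square stacking}
Transposition preserves $T_p$ and $\Delta$, so $U_p(\bZ^T)=U_p(\bZ)$ by Lemma~\ref{lem:mean}.
The matrix $\bX^T$ is again standard, and $T_\pi(\bM^T)=T_\pi(\bM)$.
Applying Lemma~\ref{lem:var} to $\bM^T$ therefore shows that (\ref{vsum}) also holds with $a$ and $b$ interchanged.
We take the mean of the two formulas. With $\theta=\frac12\log(a/b)$ and $ab=nNL$, this gives
\[
  v_p(L_1,L_2)=\sum_{\pi\in C_p}\frac{T_\pi(\bD)\,(nNL)^{\frac{i+j}2}}{n^2N^{2p}L^k}\cosh\big((i-j)\theta\big).
\]
For fixed $L$, the right side is a nondecreasing function of $|\theta|$.
It is strictly increasing, which is assertion 4), as soon as one $\pi$ has $i\neq j$ and $T_\pi(\bD)>0$.

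If $p\geq2$ and $\bD\neq0$, a pairing with value $aT_{2p-2}$ will do.
If $\bD=0$, only the complete pairings contribute.
Marking the indices of the second trace with primes, consider the one which pairs, for every $t$,
\begin{equation}\label{witness}
  z_{r_ts_t}\text{ with }\bar z_{r'_{t+1}s'_t},\qquad
  \bar z_{r_{t+1}s_t}\text{ with }z_{r'_ts'_t}.
\end{equation}
Its column deltas force only $s_t=s'_t$, so $j=p$.
Its row deltas force $r_t=r'_{t+1}=r_{t+2}$, so $i=\gcd(2,p)$.
For $p\geq3$ we have $i\neq j$, and 4) is proved.

It remains to check equality for $p=2$ and $\bD=0$.
There are four complete pairings.
One is (\ref{witness}), with $i=j=2$.
Exchanging the partners of the two conjugated factors of the first trace gives a second, with $i=j=1$.
The other two arise from these by the shift $t\mapsto t+1$ in the second trace, which does not change $i$ or $j$.
So $i=j$ in every contributing term, and the variance does not depend on $\theta$.
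\hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{finitedim}
{\O}.~Ryan, A.~Masucci, S.~Yang, and M.~Debbah, ``Finite dimensional statistical inference,'' arXiv:0911.5515, 2009.

\bibitem{ryan}
{\O}.~Ryan, ``On the optimal stacking of noisy observations,'' arXiv:1004.2392, 2010.

\bibitem{ryanjournal}
------, ``On the optimal stacking of information-plus-noise matrices,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.

\bibitem{kolmogorov}
A.~N. Kolmogorov, ``Unbiased estimates,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~14, pp. 303--326, 1950.

\bibitem{zhouli}
F.~Zhou and P.~Li, ``A {F}ourier analytical approach to estimation of smooth functions in {G}aussian shift model,'' arXiv:1911.02010, 2019.

\bibitem{janson}
S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{mingospeicher}
J.~A. Mingo and R.~Speicher, ``Second order freeness and fluctuations of random matrices: {I}. {G}aussian and {W}ishart matrices and cyclic {F}ock spaces,'' \emph{J. Funct. Anal.}, vol. 235, no.~1, pp. 226--270, 2006.

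\bibitem{anshelevich}
M.~Anshelevich and D.~Buzinski, ``Hermite trace polynomials and chaos decompositions for the {H}ermitian {B}rownian motion,'' arXiv:2207.13180, 2022.

\bibitem{thepaut}
S.~Th\'epaut and N.~Verzelen, ``Optimal estimation of {S}chatten norms of a rectangular matrix,'' arXiv:2111.13551, 2021.

\bibitem{dhk}
B.~K. Driver, B.~C. Hall, and T.~Kemp, ``The large-$N$ limit of the {S}egal--{B}argmann transform on $\mathbb{U}_N$,'' arXiv:1305.2406, 2013.

\end{thebibliography}

\end{document}
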